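# The Largest Stable Step Size of the Underdamped Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic approximate gradient descent (SAGD) of Qiu and Wang estimates gradients with the explicit Euler discretization of the underdamped Langevin diffusion. Its guarantees require a dissipative potential and a small step size $\delta$. We determine how far these requirements can be relaxed for potentials on $\mathbb R^r$ with a bounded Hessian. Under dissipativity we find the exact range of stable step sizes, which is free of the dimension. We then show that dissipativity can be replaced by a Poincaré inequality with constant $\kappa$, provided that $\delta\lesssim(r\kappa)^{-1/2}$. In this range the chain is stable for all time, and its asymptotic bias is $\mathcal O(\delta\sqrt{r\kappa})$. Our main example shows that both orders are optimal. Once $\delta$ exceeds a constant multiple of $(r\kappa)^{-1/2}$, the chain can lose its invariant distribution and escape to infinity at linear speed, although the gradient is globally Lipschitz and $\delta$ is far below the linear stability limit.

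## 1 Introduction

Many objective functions in statistics and machine learning have the form $F(\theta)=\mathbb E_\pi[f(\theta;\xi)]$, where $\pi\propto e^{-V}$ is a distribution on $\mathbb R^r$ that cannot be sampled directly. The SAGD method (Qiu and Wang 2020) approximates $\nabla F$ by an average over $K$ steps of an unadjusted Langevin chain with step size $\delta$. Its analysis rests on two facts: the moments of the chain are bounded uniformly in time, and the average has bias $\mathcal O(1/(K\delta)+\delta)$ and mean squared error $\mathcal O(1/(K\delta)+\delta^2)$.

However, these facts are proved under a dissipativity condition, which excludes even log-concave targets with exponential tails. The permitted step size shrinks with the dissipativity constant, and the constants in the error bounds are unspecified. Qiu and Wang list weaker assumptions as a direction for future work.

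In this article we give matching upper and lower bounds on the step size. Let $\gamma$ be the friction and let $\nu$ bound the Hessian of $V$. Our contributions are as follows.

- Under dissipativity, the moment bound holds for all $\delta<\min\{\gamma/\nu,2/\gamma\}$, and this threshold is exact (Theorem 1).
- Under a Poincaré inequality alone, with constant $\kappa$, both facts hold for $\delta\le c/\sqrt{r\kappa}$. The asymptotic bias is $\mathcal O(\delta\sqrt{r\kappa})$, and the test function need not be smooth (Theorem 2). The rate of SAGD carries over (Corollary 1).
- For $\delta\ge C/\sqrt{r\kappa}$ we construct a target in the same class on which the chain is transient. The same construction attains the bias $\delta\sqrt{r\kappa}$ in the stable range (Theorem 3).

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, and $\mu g=\int g\,d\mu$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and $\nu$ and may change from line to line. The space $\mathscr C_b^1$ consists of bounded $C^1$ functions with bounded gradient.

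## 2 Related Work

Long-time stability of discretized Langevin dynamics is usually derived from a Lyapunov function, following Mattingly, Stuart, and Higham (2002). Durmus et al. (2021) treat a large family of underdamped schemes, including explicit Euler, under the weaker radial condition $\liminf_{\|x\|\to\infty}\langle\nabla V(x),x\rangle/(\|x\|+\|\nabla V(x)\|^2)>0$. Other results assume convexity at large distances (Schuh and Whalley 2024), or a log-Sobolev inequality with further regularity (Ma et al. 2021; Camrud et al. 2023). Each of these assumptions implies a Poincaré inequality; for the radial conditions see Bakry et al. (2008).

Under a Poincaré inequality alone, the closest work is Zhang et al. (2023), which extends the overdamped analysis of Chewi et al. (2022) to the underdamped exponential integrator. It compares the chain with the diffusion over a finite horizon. Over a horizon of order $\kappa$, such a comparison already suggests the scale $(r\kappa)^{-1/2}$. But its error grows with the horizon, so it gives neither an invariant distribution nor bounds uniform in time. To our knowledge, Theorem 2 is the first result that gives these for an unadjusted underdamped scheme from a Poincaré inequality and a Hessian bound only.

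Classical examples of transience rely on a superlinear gradient or on a step beyond the linear stability limit (Roberts and Tweedie 1996; Mattingly, Stuart, and Higham 2002). Recent lower bounds for strongly convex potentials concern speed and accuracy (Bou-Rabee 2026; Chen et al. 2026). In particular, Chen et al. amplify the bias of Heun's method by coupling many coordinates to one weakly confined coordinate. Our example has a similar architecture. Its additional ingredient is that the first-order bias, in the sense of Talay and Tubaro (1990), does nonzero work around a closed cycle of potentials. The discretization error can therefore drive a Brownian motor (Reimann 2002).

## 3 The Underdamped Langevin Algorithm

Fix $\gamma>0$. The algorithm is the Markov chain $W_k=(\xi_k,\rho_k)$ defined by

$$
\xi_{k+1}=\xi_k+\delta\rho_k,\qquad
\rho_{k+1}=(1-\gamma\delta)\rho_k-\delta\nabla V(\xi_k)+\sqrt{2\gamma\delta}\,\eta_k, \tag{1}
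$$

with independent $\eta_k\sim N(0,I_r)$. It approximates a diffusion with invariant law $\pi_W=\pi\otimes N(0,I_r)$. For a function $\varphi$, put $\bar\varphi=\pi_W\varphi$ and $\hat\varphi=K^{-1}\sum_{k<K}\varphi(W_k)$.

**Assumption 1.** *$V$ is $C^2$, $e^{-V}$ is integrable, and $\|\nabla^2V\|\le\nu$ everywhere.*

**Assumption 2.** *There are $\alpha,\beta>0$ such that $\langle\nabla V(x),x\rangle\ge\beta\|x\|^2-\alpha$ for all $x$.*

For potentials with a bounded Hessian that are bounded below, Assumption 2 is equivalent to the dissipativity condition of Qiu and Wang. Our first result shows that its constants play no role in the choice of step size.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $0<\delta<\min\{\gamma/\nu,2/\gamma\}$. For each $l\ge1$ there are $A,\lambda>0$, depending on $V,\gamma,\delta,l$, such that for every initial point and every $k$,*

$$
\mathbb E\|W_k\|^{2l}\le A\big(1+\|W_0\|^{2l}e^{-\lambda k}\big).
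$$

*If $\delta\ge\gamma/\nu$ or $\delta>2/\gamma$, the second moment is unbounded for some Gaussian target satisfying both assumptions.*

Next we replace Assumption 2 by a weaker condition, which also covers all log-concave targets and their bounded perturbations.

**Assumption 3.** *For some $\kappa\ge1$, $\operatorname{Var}_\pi(g)\le\kappa\,\pi\|\nabla g\|^2$ for all $g\in\mathscr C_b^1$.*

**Theorem 2.** *There is $c_0=c_0(\gamma,\nu)>0$ with the following property. Under Assumptions 1 and 3, if $\delta\le c_0/\sqrt{r\kappa}$, the chain has a unique invariant distribution $\mu$. Moreover, for all $K\ge1$,*

$$
|\mathbb E\hat\varphi-\bar\varphi|\le A\Big(\frac{\kappa}{K\delta}+\delta\sqrt{r\kappa}\Big),\qquad
\mathbb E(\hat\varphi-\bar\varphi)^2\le A\Big(\frac{\kappa}{K\delta}+\delta^2r\kappa\Big) \tag{2}
$$

*in each of the following cases.*

*(a) The law of $W_0$ has density at most $M$ with respect to $\pi_W$, and $\|\varphi\|_{L^{16}(\pi_W)}\le1$. Here $A=CM$.*

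*(b) $W_0$ is a fixed point and $\varphi$ is measurable with polynomial growth. Here $A$ is independent of $K$ and $\delta$. All moments of $W_k$ are bounded uniformly in $k$ and $\delta$.*

The proof does not compare the chain with the diffusion. We identify a corrected version of $\pi_W$ relative to which the error of one step lies entirely in the velocity, where Gaussian hypercontractivity is available. The $L^2$ norm then grows by a factor of only $1+\mathcal O(\delta^2r)$ per unit time. The Poincaré inequality supplies a contraction of order $1/\kappa$, which prevails when $\delta^2r\kappa$ is small.

## 4 A Matching Lower Bound

Theorem 1 might suggest that the dependence on $r$ and $\kappa$ matters only for accuracy. In fact it is needed for the chain to have an invariant distribution at all.

**Theorem 3.** *For all $\gamma,\nu>0$ there is $C_0$ such that the following holds for all $r,\kappa\ge C_0$. In both parts, $V$ satisfies Assumptions 1 and 3, is bounded below, and is smooth with bounded derivatives of every order at least two.*

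*(a) If $C_0/\sqrt{r\kappa}\le\delta\le1/C_0$, there is such a $V$ for which, from every initial point,*

$$
\|W_k\|\to\infty\ \text{ almost surely},\qquad \liminf_{k\to\infty}k^{-1}\mathbb E\|\xi_k\|>0 .
$$

*(b) If $\kappa\le r/C_0$, there are such a $V$ and a smooth function $\varphi(\xi)$ with $|\varphi|\le1$ for which*

$$
\mu\varphi-\bar\varphi\ge\delta\sqrt{r\kappa}/C_0\qquad\text{for all }\delta\le1/(C_0\sqrt{r\kappa}).
$$

The potential has one weakly confined coordinate $s$ and $N$ coordinates $x_i$, each sitting in a well whose shape varies periodically with $s$:

$$
V(s,x)=a\,\omega(s)+\sum_{i=1}^NU(\tau_i,x_i),\qquad \tau_i=\frac{s}{\sqrt N}+\frac{i\ell}{N}. \tag{3}
$$

Here $\omega$ is a smoothed absolute value, $a$ is of order $\kappa^{-1/2}$, and $U$ has period $\ell$ in $\tau$.

Each well is normalized, so under the exact distribution it exerts no mean force on $s$. Under the Euler chain it exerts a mean force of order $\delta/\sqrt N$. We choose a cycle that alternately changes the stiffness and the skewness of the well, and show that this force does not average to zero over a period. The $N$ wells then push with a total force of order $\delta\sqrt N$, against a restoring force of at most $a$.

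## 5 Application: Stochastic Approximate Gradient Descent

At iteration $t$, SAGD runs (1) for $K_t$ steps of size $\delta_t$ from a fixed initial point. It averages $\nabla_\theta f(\theta_t;\xi_k)$ along the run and takes a projected gradient step of size $\alpha_t$. The output $\hat\theta$ is the average of $T$ iterates.

**Corollary 1.** *Let $F$ be convex and $L$-Lipschitz on a closed convex set $\Theta$ of diameter $D$, with $\nabla F(\theta)=\mathbb E_\pi\nabla_\theta f(\theta;\xi)$. Suppose that $\nabla_\theta f$ has polynomial growth in $\xi$, uniformly in $\theta$, and that Assumptions 1 and 3 hold. With*

$$
\delta_t=c_0/\sqrt{r\kappa t},\qquad K_t=\lceil\kappa^{3/2}r^{1/2}t\rceil,\qquad \alpha_t=\alpha_0/\sqrt t,
$$

*we have $\mathbb EF(\hat\theta)-F^*=\mathcal O(T^{-1/2})$.*

Theorem 3 limits further improvement of the gradient estimates behind this result. By part (a), no bias bound uniform in $K$ holds for linear test functions beyond the scale $(r\kappa)^{-1/2}$. For part (b), take $f(\theta;\xi)=\frac12(\theta-\varphi(\xi))^2$. The long-run approximate gradient vanishes at $\theta=\mu\varphi$, where $F(\theta)-F^*\ge c\,\delta^2r\kappa$.

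## 6 Conclusion

The Langevin chain used in SAGD is stable up to the linear stability limit for dissipative potentials. Under a Poincaré inequality it is stable up to order $(r\kappa)^{-1/2}$, and in general no further.

We have treated $\gamma$ and $\nu$ as fixed, and we have not determined how $c_0$ and $C_0$ depend on them. The lower bounds concern the scheme (1). Finding the corresponding thresholds for higher-order integrators is a natural next question.

## A Appendix

### A.1 Technical Lemmas

Let $P$ be the transition operator of (1). Given $W_0$, the state $W_2$ is a nondegenerate Gaussian, so $P^2$ has a positive continuous density. Define

$$
H(\xi,\rho)=\tfrac12\{V(\xi)+V(\xi+\delta\rho)\}+\tfrac m2\|\rho\|^2,\qquad m=1-\gamma\delta/2 .
$$

Let $\Pi$ be the probability measure proportional to $e^{-H}$, and let $\|\cdot\|_p$ denote the norm of $L^p(\Pi)$.

For the proof of Theorem 3(a), we allow two extensions in Lemmas 1–4.

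1. The gradient $\nabla V$ in (1) may be replaced by $\nabla V-b$, for a constant vector with $\|b\|\le\delta\sqrt r$. The measures $\pi_W$ and $\Pi$ are unchanged.
2. Instead of $e^{-V}$ being integrable on $\mathbb R^r$, $V$ may be invariant under an isometry $S$ that translates the first coordinate and permutes the others. The linear part of $S$ acts on $\rho$ and must fix $b$. We then consider only $S$-invariant functions, and normalize all measures on a fundamental slab, where they are assumed finite.

The second extension changes none of the proofs. Indeed, for every $t$, the set of $(\xi,\rho)$ with $\xi+t\rho$ in the slab is a fundamental domain. The shears $(\xi,\rho)\mapsto(\xi+t\rho,\rho)$ therefore preserve the integrals that we use.

**Lemma 1.** *Under Assumption 1, if $\delta^2r\le c$, then for $g\in\mathscr C_b^1$,*

$$
\|Pg\|_2^2+c\delta\|P\nabla_\rho g\|_2^2\le e^{C\delta^3r}\|g\|_2^2 .
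$$

**Lemma 2.** *Under the same conditions, with $n=\lceil1/\delta\rceil$,*

$$
\|P^ng\|_2^2+c\|\nabla P^ng\|_2^2\le(1+C\delta^2r)\|g\|_2^2 .
$$

**Lemma 3.** *If Assumption 3 also holds, then $\Pi$ satisfies a Poincaré inequality with constant $C\kappa$. The density $\varrho=d\Pi/d\pi_W$ satisfies $\|\varrho-1\|_{L^2(\pi_W)}\le C\delta\sqrt r$ and $\pi_W(1/\varrho)\le C$.*

**Lemma 4.** *Under Assumptions 1 and 3, if $\delta\sqrt{r\kappa}\le c_0$, there is a unique invariant distribution $\mu$, and*

$$
\|P^kg-\mu g\|_2\le Ce^{-c\delta k/\kappa}\|g\|_2,\qquad
|\mu g-\pi_Wg|\le C\delta\sqrt{r\kappa}\,\|g\|_{L^4(\pi_W)} .
$$

The last lemma provides the cycle of wells. For a potential $U$ on $\mathbb R$, put $\mathsf d=(\rho,-\gamma\rho-U'(x))$ and

$$
\mathcal L\psi=\langle\mathsf d,\nabla\psi\rangle+\gamma\psi_{\rho\rho},\qquad
\mathcal M\psi=\tfrac12\nabla^2\psi[\mathsf d,\mathsf d]+\gamma\langle\mathsf d,\nabla\psi_{\rho\rho}\rangle+\tfrac{\gamma^2}2\psi_{\rho\rho\rho\rho}.
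$$

By Taylor's formula, one step of (1) acts on smooth functions as $I+\delta\mathcal L+\delta^2\mathcal M+\mathcal O(\delta^3)$.

**Lemma 5.** *There are $\ell>0$ and smooth functions $U(\tau,x)$ and $\psi(\tau,x,\rho)$, $\ell$-periodic in $\tau$ and depending only on $\gamma,\nu$, with the following properties. Here $\mathcal L$ and $\mathcal M$ refer to $U(\tau,\cdot)$, and $\mathbb E_\tau$ is the expectation under $e^{-U(\tau,x)}dx\otimes N(0,1)$.*

*(i) $\int e^{-U(\tau,x)}dx=1$ and $\|\nabla^2_{\tau,x}U\|\le\nu/2$. The function $U-\nu x^2/8$ is bounded together with all its derivatives.*

*(ii) $\mathcal L\psi=\partial_\tau U$ and $\mathbb E_\tau\psi=0$. The function $\psi$ and all its derivatives grow at most linearly.*

*(iii) $\bar B:=\ell^{-1}\int_0^\ell\mathbb E_\tau[\mathcal M\psi]\,d\tau>0$.*

We also use a standard two-scale criterion (compare Grunewald et al. 2009). Suppose that a density $e^{-E(y,z)}$ has a $y$-marginal with Poincaré constant $\kappa_1$, conditional laws given $y$ with constant $\kappa_2$, and $\|\nabla_y\nabla_zE\|\le\Lambda$. Then its Poincaré constant is at most

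$$
\kappa_2+2\kappa_1(1+\kappa_2^2\Lambda^2). \tag{4}
$$

To see this, split the variance by conditioning on $y$ and use $\nabla_y\mathbb E[g|y]=\mathbb E[\nabla_yg|y]-\operatorname{Cov}(g,\nabla_yE|y)$. The squared norm of the covariance is at most $\kappa_2^2\Lambda^2\,\mathbb E[\|\nabla_zg\|^2|y]$.

### A.2 Proof of Lemma 1

*Reduction to the velocity.* One step sends $(\xi,\rho)$ to $(x,\rho')$, where $x=\xi+\delta\rho$. Put

$$
q_x(\rho)=\exp\{-\tfrac m2\|\rho\|^2-\tfrac12V(x-\delta\rho)\}.
$$

Then $e^{-H(\xi,\rho)}=e^{-V(x)/2}q_x(\rho)$ and $e^{-H(x,\rho')}=e^{-V(x)/2}q_x(-\rho')$. For fixed $x$ these two functions of the velocity have the same integral. It therefore suffices to prove the inequality for fixed $x$, with the left side integrated against the normalized $q_x(\rho)$ and the right side against the normalized $q_x(-\rho')$.

For small $\delta$, $q_x$ is strongly log-concave. Its mode $\rho_*$ satisfies $2m\rho_*=\delta\nabla V(x-\delta\rho_*)$. Set

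$$
\vartheta=1-\gamma\delta,\qquad u=\sqrt m(\rho-\rho_*),\qquad u'=\sqrt m(\rho'+\rho_*).
$$

Since $1+\vartheta=2m$, the update becomes

$$
u'=\vartheta\{u+e(u)\}+\sqrt{1-\vartheta^2}\,\eta,\qquad
e(u)=\frac{\delta\sqrt m}{\vartheta}\{\nabla V(x-\delta\rho_*)-\nabla V(x-\delta\rho)+b\}.
$$

In particular $\|\nabla e\|\le C\delta^2$ and $\|e(0)\|\le C\delta^2\sqrt r$.

In the rest of this proof, $\mathbb E$ is the standard Gaussian expectation. The two normalized laws have Gaussian densities $e^{-\phi(u)}$ and $e^{-\phi(-u')}$, where $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le C\delta^2$.

*Exponential moments.* Let $1\le|t|\le c\delta^{-2}$. The Maurey–Pisier inequality (Pisier 1986) gives

$$
\mathbb Ee^{t(\phi-\mathbb E\phi)}\le\mathbb Ee^{2t^2\|\nabla\phi\|^2}\le e^{Ct^2\delta^4r}.
$$

Because $\mathbb Ee^{-\phi}=1$, it follows that $0\le\mathbb E\phi\le C\delta^4r$.

The map $u\mapsto u+te(u)$ is a diffeomorphism. With $Y_t=t\langle u,e\rangle+\frac{t^2}2\|e\|^2-\log\det(I+t\nabla e)$, a change of variables gives

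$$
\mathbb E[h(u+te(u))e^{-Y_t}]=\mathbb Eh\qquad\text{for }h\ge0. \tag{5}
$$

We have $|\log\det(I+X)-\operatorname{tr}X|\le r\|X\|^2$ for $\|X\|\le1/2$. Hence $|Y_t-tY_1|\le Ct^2\delta^4(r+\|u\|^2)$. By (5) with $h=1$ and the Cauchy–Schwarz inequality, $\mathbb Ee^{-tY_1/2}\le(\mathbb Ee^{Y_t-tY_1})^{1/2}$. After decreasing $c$, we conclude that

$$
\mathbb Ee^{t\phi}\le e^{Ct^2\delta^4r},\qquad \mathbb Ee^{tY_1}\le e^{Ct^2\delta^4r}\qquad(1\le|t|\le c\delta^{-2}). \tag{6}
$$

*Three Ornstein–Uhlenbeck steps.* Let $\alpha=\vartheta^{1/3}$, $Oh(u)=\mathbb E_\eta h(\alpha u+\sqrt{1-\alpha^2}\,\eta)$, and $T(u)=u+e(u)$. Regarding $g$ as a function of $u'$, we have

$$
Pg=(O^3g)\circ T,\qquad P\nabla_{u'}g=\alpha^{-2}(O\nabla O^2g)\circ T .
$$

By Nelson's theorem (Nelson 1973), $O$ is a contraction from Gaussian $L^p$ to $L^2$ and from $L^2$ to $L^{p'}$, where $p=1+\alpha^2$ and $p'=1+\alpha^{-2}$. The number $t=p/(2-p)=p'/(p'-2)$ is of order $1/\delta$, so (6) applies to it.

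First, by Hölder's inequality,

$$
\mathbb E(Og)^2\le(\mathbb E|g|^p)^{2/p}\le(\mathbb Ee^{t\phi})^{1/t}\,\mathbb E[g^2e^{-\phi(-\cdot)}]\le e^{C\delta^3r}\,\mathbb E[g^2e^{-\phi(-\cdot)}].
$$

Second, expanding in Hermite polynomials and using $1+j(\alpha^{-2}-1)\le\alpha^{-2j}$,

$$
\mathbb E(O^2g)^2+(\alpha^{-2}-1)\mathbb E\|\nabla O^2g\|^2\le\mathbb E(Og)^2 .
$$

Third, for any $h$, Hölder's inequality together with (5) and (6) gives

$$
\mathbb E[(Oh\circ T)^2e^{-\phi}]\le(\mathbb E|Oh|^{p'})^{2/p'}\big(\mathbb Ee^{t(2Y_1/p'-\phi)}\big)^{1/t}\le e^{C\delta^3r}\,\mathbb Eh^2 .
$$

Apply the third bound to $O^2g$ and to each of its partial derivatives, and then use the other two. Since $\alpha^{-2}-1\ge c\delta$, the lemma follows. By density, it also shows that $P$ is bounded on $L^2(\Pi)$. ∎

### A.3 Proof of Lemma 2

We use a discrete form of the control argument behind Bismut formulas (Guillin and Wang 2012). Given $z_0=(x_0,v_0)$ with $\|z_0\|\le1$, define $z_k=(x_k,v_k)$ by

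$$
x_{k+1}=x_k+\delta v_k,\qquad v_k=(1-k/n)v_0+y\,k(n-k)/n^2, \tag{7}
$$

where $y$ is chosen so that $x_n=0$. Since $\sum_{k<n}k(n-k)/n^2=(n^2-1)/(6n)$, we have $\|y\|\le C$. Thus $z_n=0$, $\|z_k\|\le C$, and $\|v_{k+1}-v_k\|\le C\delta$.

The Jacobian of one step at a point $w$ maps $z_k$ to $z_{k+1}+(0,d_k(w))$, with $\|d_k\|\le C\delta$. For $g_j=P^jg$, the chain rule gives

$$
\langle\nabla g_{j+1},z_k\rangle=P\langle\nabla g_j,z_{k+1}\rangle+\langle d_k,P\nabla_\rho g_j\rangle .
$$

Iterating and maximizing over $z_0$, we obtain the pointwise bound

$$
\|\nabla g_n\|\le C\delta\sum_{j<n}P^{n-1-j}\|P\nabla_\rho g_j\|.
$$

By Lemma 1, the operators $P^i$ with $i\le n$ have norm at most $C$ on $L^2(\Pi)$. Hence $\|\nabla g_n\|_2^2\le C\delta\sum_{j<n}\|P\nabla_\rho g_j\|_2^2$. Iterating Lemma 1 also gives

$$
\|g_n\|_2^2+c\delta\sum_{j<n}\|P\nabla_\rho g_j\|_2^2\le e^{C\delta^2r}\|g\|_2^2 .
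$$

These two inequalities prove the lemma. ∎

### A.4 Proof of Lemma 3

In the coordinates $(y,\rho)$ with $y=\xi+\delta\rho/2$,

$$
|H-V(y)-\tfrac m2\|\rho\|^2|\le\nu\delta^2\|\rho\|^2/8 .
$$

The $y$-marginal of $\Pi$ is therefore within a factor $e^{\pm C\delta^2r}$ of $\pi$, and has Poincaré constant at most $C\kappa$. Given $y$, the function $H$ is $\frac12$-strongly convex in $\rho$, and $\|\nabla_y\nabla_\rho H\|\le\nu\delta$. The first claim follows from (4).

Next, $\varrho=e^Z/\pi_We^Z$ with

$$
Z=-\tfrac\delta2\langle\nabla V(\xi),\rho\rangle+\tfrac{\gamma\delta}4(\|\rho\|^2-r)+\mathcal O(\delta^2\|\rho\|^2).
$$

Taylor's inequality and a shear give

$$
\pi_W\exp\{t\langle\nabla V,\rho\rangle-\nu t^2\|\rho\|^2/2\}\le\pi_W\exp\{V(\xi)-V(\xi-t\rho)\}=1 .
$$

By the Cauchy–Schwarz inequality, $\pi_We^{t\langle\nabla V,\rho\rangle}\le e^{Ct^2r}$ for $|t|\le c$. Combining this with the moment generating function of $\|\rho\|^2$ yields $\pi_W\exp\{c|Z|/(\delta\sqrt r)\}\le C$. For small $\delta\sqrt r$ this implies $\|e^{\pm Z}-1\|_{L^2(\pi_W)}\le C\delta\sqrt r$, which gives both remaining claims. ∎

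### A.5 Proof of Lemma 4

Put $Q=P^n$, $\lambda=c/\kappa$, and $\epsilon=C\delta^2r$. Lemmas 2 and 3 give, for all $g\in L^2(\Pi)$,

$$
\|Qg\|_2^2+\lambda\operatorname{Var}_\Pi(Qg)\le(1+\epsilon)\|g\|_2^2 .
$$

Let $v_j=\operatorname{Var}_\Pi(Q^jg)$ and $d_j=\Pi Q^{j+1}g-\Pi Q^jg$. Apply the inequality to $Q^jg-\Pi Q^jg+d_j/\epsilon$ and divide by $1+\epsilon$. The result is

$$
d_j^2/\epsilon+\Lambda v_{j+1}\le v_j,\qquad \Lambda=\frac{1+\lambda}{1+\epsilon}.
$$

For small $c_0$ we have $\Lambda\ge1+\lambda/2$. It follows that $v_j\le\Lambda^{-j}v_0$ and $\sum_j\Lambda^jd_j^2\le\epsilon v_0$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\ge j}|d_i|\le C\sqrt{\epsilon/\lambda}\;\Lambda^{-j/2}\|g\|_2 .
$$

Thus $\mu g=\lim_j\Pi Q^jg$ is a positive bounded functional on $L^2(\Pi)$ with $\mu1=1$, and so it is a probability measure. It satisfies

$$
|\mu g-\Pi g|\le C\delta\sqrt{r\kappa}\,\|g\|_2,\qquad \|Q^jg-\mu g\|_2\le C\Lambda^{-j/2}\|g\|_2 .
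$$

Since $Q^jPg=PQ^jg\to\mu g$, the measure $\mu$ is $P$-invariant. It is unique because $P^2$ has a positive density. The bound $\|P^i\|\le C$ for $i\le n$ extends the decay to all times.

Finally, Lemma 3 gives $\|g\|_2\le C\|g\|_{L^4(\pi_W)}$ and $|\Pi g-\pi_Wg|\le C\delta\sqrt r\,\|g\|_{L^2(\pi_W)}$. ∎

### A.6 Proof of Lemma 5

*Admissible potentials.* Let $\lambda_0=\nu/4$. Call a smooth potential on $\mathbb R$ admissible if $|U''-\lambda_0|\le\epsilon_0$ and its higher derivatives are bounded. The drift matrix for $\lambda_0x^2/2$ has eigenvalues with negative real parts. We can therefore fix $\epsilon_0\le\nu/8$ so that, for every admissible $U$, two solutions $(x(t),\rho(t))$ of the diffusion driven by the same noise contract exponentially in a fixed quadratic norm.

Below, $\mathbb E$ refers to the stationary diffusion. If $h(x)$ is smooth with derivatives of polynomial growth, then

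$$
\psi(w)=\int_0^\infty\{\mathbb E_wh(x(t))-\mathbb Eh\}\,dt \tag{8}
$$

solves $-\mathcal L\psi=h-\mathbb Eh$. It is the only solution of polynomial growth, up to constants. Define $B_U(h)=\mathbb E[\mathcal M\psi]$.

*A formula for the bias.* Direct differentiation gives

$$
\mathcal L^2\psi=2\mathcal M\psi+\langle\mathcal L\mathsf d,\nabla\psi\rangle+2\gamma(\psi_{x\rho}-\gamma\psi_{\rho\rho}).
$$

Since $\mathbb E\mathcal L^2\psi=0$, integration by parts yields $B_U(h)=\mathbb E[G\psi]$, where

$$
G=\tfrac12(U'^2-U'')+\tfrac12(U''+\gamma^2)(\rho^2-1)-\gamma\rho U'.
$$

The adjoint of $\mathcal L$ under the stationary law is $\mathcal L^*=-\rho\partial_x+U'\partial_\rho+\gamma(\partial_\rho^2-\rho\partial_\rho)$, and

$$
G=U''(\rho^2-1)+\mathcal L^*\{\tfrac12\rho U'-\tfrac\gamma4(\rho^2-1)\}.
$$

The expression in braces is orthogonal to all functions of $x$, and in particular to $\mathcal L\psi$. Therefore

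$$
B_U(h)=\mathbb E[U''(\rho^2-1)\psi]=\int_0^\infty\mathbb E\big[U''(x(0))(\rho(0)^2-1)\,h(x(t))\big]dt . \tag{9}
$$

By contraction, the integrand decays exponentially in $t$. Dominated convergence shows that integrals of this form are continuous under locally uniform convergence of the test functions and of $U,U',U''$. This requires only admissibility and a common polynomial bound on the test functions and their first derivatives.

We need two identities. For $h=xU'$, a solution of the Poisson equation is $x\rho+\gamma x^2/2+(U+\rho^2/2)/\gamma$. For general $h$, we can use $\mathcal L^*(U+\rho^2/2)=-\gamma(\rho^2-1)$. These facts give, respectively,

$$
B_U(xU')=\gamma^{-1}\mathbb EU'',\qquad \mathbb E[(\rho^2-1)\psi]=\gamma^{-1}\operatorname{Cov}(U,h). \tag{10}
$$

*A cycle with nonzero work.* For a smooth compactly supported $u$, consider

$$
U_{\lambda,A}(x)=z^2/2+Au(z),\qquad z=\sqrt\lambda\,x .
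$$

The stationary law of $z$ does not depend on $\lambda$, and $\partial_\lambda U=xU'/(2\lambda)$. By (9) and (10),

$$
B_U(\partial_\lambda U)=\frac{1+A\,\mathbb Eu''(z)}{2\gamma},\qquad
B_U(\partial_AU)=\frac\lambda\gamma\operatorname{Cov}(U,u(z))+A\lambda J(\lambda,A),
$$

where

$$
J(\lambda,A)=\int_0^\infty\mathbb E[u''(z(0))(\rho(0)^2-1)u(z(t))]\,dt .
$$

Integrate the one-form $B_U(dU)$ counterclockwise around the two rectangles $[\lambda_0,\lambda_0+\epsilon]\times[0,A_1]$ and $[\lambda_0-\epsilon,\lambda_0]\times[0,A_1]$. Here $\epsilon$ is a fixed small multiple of $\epsilon_0$. Neither $B_U(\partial_\lambda U)$ nor the covariance depends on $\lambda$. Hence the two integrals differ by

$$
\int_0^{A_1}A\,\Delta^2[\lambda J(\lambda,A)]\,dA, \tag{11}
$$

where $\Delta^2$ is the second difference over $\lambda_0-\epsilon,\lambda_0,\lambda_0+\epsilon$.

At $A=0$ the diffusion is Gaussian, and we can evaluate $J$ for $u(z)=z^3-3z$. We have $z(t)=p(t)z(0)+q(t)\rho(0)$ plus independent noise, where

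$$
\dot p=-\sqrt\lambda\,q,\qquad \dot q=\sqrt\lambda\,p-\gamma q,\qquad (p,q)(0)=(1,0).
$$

Gaussian integration by parts gives $J=36I$ with $I=\int_0^\infty pq^2\,dt$. Integrating the derivatives of $p^3$, $q^3$ and $pq^2$ gives

$$
\int p^2q=\frac1{3\sqrt\lambda},\qquad \int q^3=\frac{\sqrt\lambda}{\gamma}I,\qquad 2\sqrt\lambda\int p^2q=\sqrt\lambda\int q^3+2\gamma I .
$$

Thus $\lambda J(\lambda,0)=24\gamma\lambda/(\lambda+2\gamma^2)$, which is strictly concave in $\lambda$.

Its second difference remains negative when $z^3-3z$ is cut off sufficiently far out, and we fix such a cutoff as $u$. For small $A_1$, all the potentials are admissible and (11) is negative. At least one of the two rectangles therefore has $\oint B_U(dU)\ne0$.

Now replace the term $(\lambda-\lambda_0)x^2/2$ of $U_{\lambda,A}$ by $(\lambda-\lambda_0)x^2\chi(x/R)/2$, where $\chi$ is a fixed smooth cutoff equal to one near zero. Its second derivative is $\mathcal O(\epsilon)$ uniformly in $R$, so admissibility is preserved. For large $R$ the loop integral is still nonzero.

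Traverse this loop with a smooth $\ell$-periodic parametrization that pauses at the corners, in the direction that makes the integral negative. Add the normalizing constant to obtain $U(\tau,x)$. Taking $\ell$ large makes the $\tau$-derivatives small, which gives (i).

The function $h=-\partial_\tau U$ has $\mathbb E_\tau h=0$. Define $\psi$ by (8). Then $\mathcal L\psi=\partial_\tau U$, $\mathbb E_\tau\psi=0$, and $\ell\bar B=-\oint B_U(dU)>0$.

*Regularity.* Each derivative of the stochastic flow in $(\tau,w)$ solves the contracting linearized equation. The forcing consists of bounded coefficients times products of lower-order derivatives. By induction all these derivatives are bounded, and those involving $w$ decay exponentially.

Hence every derivative of $h_t(\tau,w)=\mathbb E_wh(\tau,x(t))$ that involves $w$ decays exponentially in $t$, uniformly in $(\tau,w)$. Since $\mathbb E_\tau h_t=0$, we can write $h_t(\tau,w)=\mathbb E_\tau[h_t(\tau,w)-h_t(\tau,\cdot)]$. So $h_t$ and its $\tau$-derivatives decay as well, with an additional factor $1+\|w\|$. Integrating in $t$ proves (ii). ∎

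### A.7 Proof of Theorem 1

In this proof constants may depend on $V$, $\delta$ and $l$. By Assumptions 1 and 2 we may take $V\ge0$. Since $m>0$, the function $1+H(w)$ is then comparable to $1+\|w\|^2$.

Put $H_k=H(W_k)$ and $p_k=\rho_k+\rho_{k+1}$. From (1),

$$
\delta\nabla V(\xi_k)-\sqrt{2\gamma\delta}\,\eta_k=-m(\rho_{k+1}-\rho_k)-\tfrac{\gamma\delta}2p_k=2m\rho_k-p_k. \tag{12}
$$

Since $\xi_{k+2}=\xi_k+\delta p_k$, Taylor's inequality and the first equality in (12) give

$$
2(H_{k+1}-H_k)\le-\tfrac\delta2(\gamma-\nu\delta)\|p_k\|^2+\sqrt{2\gamma\delta}\langle\eta_k,p_k\rangle\le-c\|p_k\|^2+C\|\eta_k\|^2 .
$$

Next take the inner product of (12) with $\xi_k$, and add the same relation at time $k+1$. We have

$$
\langle\rho_k,\xi_k\rangle+\langle\rho_{k+1},\xi_{k+1}\rangle=\langle p_k,\xi_{k+1}\rangle-\delta\|\rho_k\|^2 .
$$

Assumption 2 and Young's inequality therefore give

$$
\|\xi_k\|^2+\|\xi_{k+1}\|^2\le C\big(1+\|p_k\|^2+\|p_{k+1}\|^2+\|\eta_k\|^2+\|\eta_{k+1}\|^2\big).
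$$

Also $H_k\le C(1+\|\xi_k\|^2+\|\xi_{k+1}\|^2)$. Combining these bounds,

$$
H_{k+2}\le(1-c)H_k+C(1+\|\eta_k\|^2+\|\eta_{k+1}\|^2).
$$

Iteration and Minkowski's inequality prove the moment bound.

For $V=\lambda\|x\|^2/2$ the recursion is linear, with characteristic polynomial $z^2-(2-\gamma\delta)z+1-\gamma\delta+\lambda\delta^2$. If $\delta\ge\gamma/\nu$ and $\lambda=\nu$, the product of the roots is at least one. If $\delta>2/\gamma$ and $\lambda$ is small, the polynomial is negative at $-1$. In both cases some root has modulus at least one. The two-step noise is nondegenerate, so the variance is unbounded. ∎

### A.8 Proof of Theorem 2

Lemma 4 provides $\mu$. The operator $P^k-\mu$ has norm at most 2 on $L^\infty$, so the Riesz–Thorin theorem gives

$$
\|P^kg-\mu g\|_p\le Ce^{-c\delta k/\kappa}\|g\|_p,\qquad p=4,8. \tag{13}
$$

Since $|\mu g|\le C\|g\|_2$, we also have $\|P^kg\|_4\le C\|g\|_4$.

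We claim that for some $k_0\le n$ and some $M'$ independent of $\delta$,

$$
\mathbb E|g(W_{k_0})|\le M'\|g\|_4\qquad\text{for all }g. \tag{14}
$$

In case (a) this holds with $k_0=0$ and $M'=CM$, because $\pi_W(1/\varrho)\le C$.

In case (b) take $k_0=n$. Let $W'_k$ be the chain started at a point $w$ of the unit ball around $W_0$, and use (7) with $z_0=W_0-w$. Then $W'_k+z_k$ obeys (1) with each noise shifted by a function of $W_k'$ of norm at most $C\sqrt\delta$. The corresponding Gaussian likelihood ratio has second moment at most $e^{Cn\delta}\le C$. Since $z_n=0$,

$$
\{P^n|g|(W_0)\}^2\le C\,P^n(g^2)(w).
$$

Integrate over the ball with respect to $\Pi$. The mass of the ball is bounded below independently of $\delta$, again because $\pi_W(1/\varrho)\le C$. Moreover $\|P^n(g^2)\|_2\le C\|g\|_4^2$. This proves (14).

Let $h=\varphi-\mu\varphi$. By Lemma 3, $\|h\|_8\le C\|\varphi\|_{L^{16}(\pi_W)}$. This norm is finite in case (b), since a Poincaré inequality implies that all moments are finite. For $k_0\le j\le k$, (13) and (14) give

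$$
|\mathbb Eh(W_k)|\le CM'e^{-c\delta(k-k_0)/\kappa}\|h\|_8,
$$

$$
|\mathbb Eh(W_j)h(W_k)|\le CM'\|hP^{k-j}h\|_4\le CM'e^{-c\delta(k-j)/\kappa}\|h\|_8^2 .
$$

Summing these bounds produces the terms $\kappa/(K\delta)$ in (2). The remaining terms come from the bound on $|\mu\varphi-\bar\varphi|$ in Lemma 4.

In case (b), the moments of $W_k$ for $k<n$ are bounded uniformly in $\delta$ by the discrete Gronwall inequality. These steps contribute at most a constant times $\min(n,K)/K\le2/(K\delta)$ to each bound in (2). For $k\ge n$, the moment bounds follow from (13) and (14). ∎

### A.9 Proof of Theorem 3

*The target.* Fix a smooth even convex function $\omega$ with $\omega(s)=|s|$ for $|s|\ge1$. Define $V$ by (3), with $U$ from Lemma 5 and $a=\sqrt{C_1/\kappa}$. If $N+1<r$, add independent coordinates with potential $\nu x^2/8$. They play no further role.

In a direction $(v_0,v_1,\dots,v_N)$, the Hessian of the sum in (3) is bounded in absolute value by

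$$
\tfrac\nu2\sum_{i=1}^N(v_0^2/N+v_i^2)=\tfrac\nu2\|v\|^2 .
$$

So Assumption 1 holds when $\kappa$ is large. The stated smoothness follows from Lemma 5(i).

The marginal of $s$ is proportional to $e^{-a\omega}$, a bounded perturbation of a two-sided exponential law. It has Poincaré constant at most $C/a^2$. Given $s$, the $x_i$ are independent, and each law is a bounded perturbation of a fixed Gaussian. Their joint law thus has Poincaré constant at most $C$. By (4), Assumption 3 holds once $C_1$ is a large enough constant.

*A drift identity.* Assume $\delta\sqrt N\le1$. Let $\sigma$ be the velocity of $s$, write $\psi_i=\psi(\tau_i,x_i,\rho_i)$, and set

$$
\Phi=\sigma+N^{-1/2}\sum_i\psi_i .
$$

In one step, $\tau_i$ changes by $\delta\sigma/\sqrt N$, and $(x_i,\rho_i)$ makes an Euler step for the potential $U(\tau_i,\cdot)$. By Taylor's formula,

$$
P\psi_i-\psi_i=\delta\mathcal L\psi_i+\delta^2\mathcal M\psi_i+\frac{\delta\sigma}{\sqrt N}\partial_\tau\psi_i+R^{(i)},
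$$

where $|R^{(i)}|$ is at most $\delta^3+\delta^2/\sqrt N$ times a fixed polynomial in $|x_i|,|\rho_i|,|\sigma|$. Also,

$$
P\sigma-\sigma=-\delta\Big\{\gamma\sigma+a\omega'(s)+N^{-1/2}\sum_i\partial_\tau U(\tau_i,x_i)\Big\}.
$$

In $P\Phi-\Phi$ the terms $\partial_\tau U$ cancel, by Lemma 5(ii).

Differentiating $\mathbb E_\tau\psi=0$ gives $\mathbb E_\tau\partial_\tau\psi=\mathbb E_\tau[\psi\mathcal L\psi]=-\gamma\mathbb E_\tau\psi_\rho^2$. Hence

$$
\zeta:=-\ell^{-1}\int_0^\ell\mathbb E_\tau\partial_\tau\psi\,d\tau\ge0 .
$$

Under $\pi_W$ the pairs $(x_i,\rho_i)$ are independent given $s$, and the $\tau_i$ are equally spaced over one period. The fourth-moment bound for independent sums and the Riemann sum error give

$$
\Big\|\frac1N\sum_i\partial_\tau\psi_i+\zeta\Big\|_{L^4(\pi_W)}+\Big\|\frac1N\sum_i\mathcal M\psi_i-\bar B\Big\|_{L^4(\pi_W)}\le\frac C{\sqrt N}.
$$

We conclude that

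$$
\delta^{-1}(P\Phi-\Phi)=-(\gamma+\zeta)\sigma-a\omega'(s)+\delta\sqrt N\,\bar B+R_1+R_2, \tag{15}
$$

where $R_1=\sigma(N^{-1}\sum_i\partial_\tau\psi_i+\zeta)$. Under $\pi_W$, $\sigma$ is centered and independent of the other variables. Therefore

$$
\pi_WR_1=0,\qquad \|R_1\|_{L^4(\pi_W)}\le C/\sqrt N,\qquad \|R_2\|_{L^4(\pi_W)}\le C\delta . \tag{16}
$$

*Part (b).* Take $N=r-1$ and $\varphi=\omega'(s)$, so that $\bar\varphi=0$. Integrate (15) against $\mu$; all terms are integrable by Lemma 4. The left side vanishes. So does $\mu\sigma$, because $Ps-s=\delta\sigma$.

By Lemma 4 and (16), $|\mu R_1|+|\mu R_2|\le C\delta\sqrt\kappa$. For $\kappa\le r/C_0$ and large $C_0$,

$$
a\,\mu\varphi\ge\delta\sqrt N\,\bar B-C\delta\sqrt\kappa\ge\tfrac12\delta\sqrt N\,\bar B .
$$

Dividing by $a=\sqrt{C_1/\kappa}$ proves the claim.

*Part (a).* Take $N=\min\{r-1,\lfloor c_1/\delta^2\rfloor\}$, where the small constant $c_1$ is fixed below. Under the hypotheses of part (a), both $N$ and $\delta\sqrt N/a$ exceed any prescribed constant once $C_0$ is large.

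Consider the auxiliary chain in which $\omega'(s)$ is replaced by 1. It has potential $V_0=\sum_iU(\tau_i,x_i)$ and a constant force of size $a\le\delta\sqrt N$. Both are invariant under

$$
S(s,x_1,\dots,x_N)=(s+\ell/\sqrt N,\,x_2,\dots,x_N,x_1).
$$

We are therefore in the extended setting of Section A.1. On a fundamental slab, the $s$-marginal of $e^{-V_0}$ is uniform on an interval of length at most $\ell$. By (4), the Poincaré constant there is at most $C$, independently of $N$ and $a$.

For small $c_1$, Lemma 4 gives an invariant distribution $\mu_0$ for the auxiliary chain modulo $S$. Relations (15) and (16) hold for this chain with $\omega'=1$, by the same computation, and all their terms are $S$-invariant. Lemma 4 now gives $|\mu_0R_1|+|\mu_0R_2|\le C\delta$. Hence

$$
(\gamma+\zeta)\,\mu_0\sigma\ge\delta\sqrt N\,\bar B-a-C\delta>0 .
$$

Put $v=\delta\,\mu_0\sigma$. The measure $\mu_0$ is ergodic by uniqueness, and it is equivalent to Lebesgue measure. The ergodic theorem gives $s_k/k\to v$ almost surely, from almost every initial point. In particular $\inf_ks_k>-\infty$.

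Applying a large power of $S$, we find a set of initial points of positive measure from which, with positive probability, $s_k\ge1$ for all $k$ and $s_k/k\to v$. On that event the auxiliary chain coincides with the true chain.

For the true chain, let $E=\{s_k/k\to v\}$ and $h(w)=\mathbb P_w(E)$. Then $h=P^2h$, so $h$ is continuous and positive everywhere. Fatou's lemma gives

$$
\liminf_kk^{-1}\mathbb E\|\xi_k\|\ge v\,h(W_0)>0 .
$$

By Lévy's zero–one law, $h(W_k)\to\mathbf 1_E$ almost surely. On $E$ we have $s_k\to\infty$. Off $E$ we have $h(W_k)\to0$, which forces $\|W_k\|\to\infty$ because $h$ is bounded away from zero on compact sets. ∎

### A.10 Proof of Corollary 1

Let $\varepsilon_t$ and $\omega_t$ bound the conditional bias and mean squared error of the gradient at iteration $t$. The proof of Theorem 3 of Qiu and Wang (2020) shows, using only convexity and these bounds, that

$$
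\mathbb EF(\hat\theta)-F^*\le\frac{D^2}{2\alpha_0\sqrt T}+\frac1T\sum_{t=1}^T\Big\{D\varepsilon_t+\frac{\alpha_t}2(\omega_t+2L\varepsilon_t+L^2)\Big\}.
$$

Apply Theorem 2(b) to each coordinate of $\nabla_\theta f(\theta_t;\cdot)$. Its constant depends on the test function only through the growth bound, so it is uniform in $\theta$. The stated schedule gives $\varepsilon_t,\omega_t=\mathcal O(t^{-1/2})$, and the result follows. ∎
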